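# A Short Proof of the Burger–Neubauer Error Bound for Neural Networks

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Burger and Neubauer that a function with an integral representation can be approximated in $W^{m,r}(\Omega)$ by networks with $n$ units at the rate $n^{-k/p}$, if the units have $k$ derivatives with respect to their $p$ parameters. The hypotheses are unchanged. The proof uses no polynomials, no interpolation operator, and no quoted error estimate. It consists of one compactness argument, a change of scale, and the Hahn–Banach theorem, and it applies to every sufficiently dense set of knots.

*Key Words:* neural networks; error bounds; functions with scattered zeros; duality.

## 1. INTRODUCTION

This note is concerned with the rate at which a function $f$ can be approximated by networks with one hidden layer, i.e., by elements of

$$X_n=\Big\{g=\sum_{j=1}^n c_j\phi(\cdot,t_j):\ t_j\in P\subset\mathbb R^p,\ c_j\in\mathbb R\Big\}. \tag{1}$$

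The error is measured in $W^{m,r}(\Omega)$, where $m\in\mathbb N_0$, $1\le r\le\infty$, and the domain $\Omega\subset\mathbb R^d$ may be unbounded. We assume that

$$f(x)=\int_P h(t)\,\phi(x,t)\,dt. \tag{2}$$

In Hilbert spaces, random sampling of (2) gives the rate $n^{-1/2}$ (cf. [3, 13]). The main result of Burger and Neubauer [4, Theorem 2.2] is that

$$\inf_{g\in X_n}\|f-g\|_{W^{m,r}(\Omega)}=\mathcal O(n^{-k/p}) \tag{3}$$

if $\phi$ has smoothness $H^k$, $k>p/2$, or $C^k$ with respect to $t$.

The proof in [4] constructs a tensor-product Lagrange interpolant of $\phi(x,\cdot)$ and quotes its error estimate, which carries the rate, from finite-element theory [15]. Written out, this argument needs a stable local scheme that reproduces polynomials and a theorem on local polynomial approximation. The latter is either the Bramble–Hilbert lemma (see [5, Section 3.1]) or, in the most direct version we know, a Hardy-type estimate of the Taylor remainder [2, 16]. Siegel and Xu [14], who gain a factor $n^{-1/2}$ in spaces of type 2 under uniform smoothness in $t$, also use local polynomial interpolation.

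We show that both ingredients can be omitted. By duality, only functions that vanish at the knots have to be estimated. By compactness, the derivatives of order $k$ of such a function dominate all lower ones as soon as the knots reach some fixed density. This statement contains no rate, but rescaling it gives (3).

The individual ideas have predecessors. Inequalities for functions with many zeros, such as Proposition 2.1 below, are known from Duchon [6], Madych and Potter [8], and Narcowich, Ward, and Wendland [10], as is the passage from local to global bounds. They are usually derived from polynomial reproduction (see also [7]); on manifolds, Pesenson [12] instead absorbs the lower-order terms by inequalities for intermediate derivatives. The duality step is classical in optimal quadrature and is associated with Smolyak and Bakhvalov (cf. [11, Theorem 4.7]). Our argument by contradiction is modelled on the usual one for Poincaré inequalities. What we add is the observation that, if the density of the zeros is allowed to increase along the contradicting sequence, the limit vanishes outright, so that polynomials disappear from the whole proof of (3).

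The proof is given in Section 2, where we also recover the extensions and the Hilbert space bound of [4]. Section 3 contains an application to perceptrons.

## 2. ERROR BOUNDS

Let $P$ be a bounded rectangle and $k\in\mathbb N$. We treat the two cases

$$Y=H^k(P),\ \ k>\tfrac p2,\ \ q=q'=2\qquad\text{and}\qquad Y=C^k(P),\ \ q=\infty,\ \ q'=1$$

together. In both, the elements of $Y$ are continuous functions. As in [4], $\phi\in W^{m,r}(\Omega,Y)$ means that $x\mapsto\phi(x,\cdot)\in Y$ has weak derivatives up to order $m$ and that

$$\|\phi\|_{W^{m,r}(\Omega,Y)}:=\Big(\sum_{|\alpha|\le m}\int_\Omega\|\partial_x^\alpha\phi(x,\cdot)\|_Y^r\,dx\Big)^{1/r}<\infty,$$

with the usual modification for $r=\infty$.

An affine change of the variable $t$ preserves $X_n$ and changes the norms of $h$ and $\phi$ by bounded factors. We may therefore take $P=[0,1]^p$. For a cube $Q\subset P$ we put

$$|u|_{l,Q}:=\Big(\sum_{|\beta|=l}\|D^\beta u\|_{L^q(Q)}^q\Big)^{1/q},\qquad |u|_l:=|u|_{l,P},\qquad \|u\|_l:=\Big(\sum_{i=0}^l|u|_i^q\Big)^{1/q},$$

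with maxima in place of sums if $q=\infty$. Thus $\|u\|_Y=\|u\|_k$.

Apart from the Hahn–Banach theorem, the proof of (3) uses only the following qualitative fact:

**(C)** *Every bounded sequence in $Y$ has a subsequence that converges both uniformly on $P$ and in the norm $\|\cdot\|_{k-1}$.*

This is the Arzelà–Ascoli theorem for $C^k(P)$ and the Rellich–Kondrachov theorem [1, Theorem 6.3] for $H^k(P)$ (see also Remark 2.2).

For $0<\delta\le1$, we call a set *$\delta$-dense* if it meets every cube $a+[0,\delta]^p$ contained in $P$.

**PROPOSITION 2.1.** *There is an $M\in\mathbb N$, depending only on $Y$, with the following property. If $N\in\mathbb N$ and $u\in Y$ vanishes on a $\frac1{MN}$-dense set, then*

$$|u|_l\le N^{l-k}\,|u|_k,\qquad 0\le l<k. \tag{4}$$

*Proof.* We first show that, for some $M$,

$$\|v\|_{k-1}\le|v|_k\qquad\text{for all }v\in Y\text{ whose zeros are }\tfrac1M\text{-dense}. \tag{5}$$

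Otherwise, for every $M$ there is a $v_M\in Y$ with $\frac1M$-dense zeros and $|v_M|_k<\|v_M\|_{k-1}=1$. By (C), a subsequence converges uniformly to a continuous function $v$ with $\|v\|_{k-1}=1$. But every $t\in P$ is a limit of points $z_M$ with $v_M(z_M)=0$, so that $v(t)=\lim v_M(z_M)=0$ along this subsequence. This contradiction proves (5).

Now divide $P$ into $N^p$ cubes $Q=a+[0,\frac1N]^p$. For each of them, the function $v(s):=u(a+s/N)$, $s\in P$, has $\frac1M$-dense zeros, and $|v|_i=N^{p/q-i}|u|_{i,Q}$ for $0\le i\le k$. Hence (5) gives

$$|u|_{l,Q}\le N^{l-k}|u|_{k,Q}.$$

Summing the $q$th powers over all $Q$, or taking the maximum if $q=\infty$, we obtain (4). ∎

We can now prove [4, Theorem 2.2].

**THEOREM 2.1.** *Let $P\subset\mathbb R^p$ be a bounded rectangle and let $\phi\in W^{m,r}(\Omega,Y)$. Suppose that $f$ is given by* (2), *where either $Y=H^k(P)$, $k>\frac p2$, and $h\in L^2(P)$, or $Y=C^k(P)$ and $h\in L^1(P)$. Then, for all $n\in\mathbb N$,*

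$$\inf_{g\in X_n}\|f-g\|_{W^{m,r}(\Omega)}\le C\,n^{-k/p}\,\|h\|_{L^{q'}(P)}\,\|\phi\|_{W^{m,r}(\Omega,Y)}, \tag{6}$$

*where $C$ depends only on $P$ and $Y$.*

*Proof.* Let $n\ge M^p$ and $N:=\lfloor n^{1/p}/M\rfloor\ge n^{1/p}/(2M)$. Choose $\frac1{MN}$-dense knots $t_1,\dots,t_n$. For instance, they may include the midpoints of the $(MN)^p\le n$ cubes of side $\frac1{MN}$ that tile $P$.

By Hölder's inequality and (4) with $l=0$, the functional $\lambda(u):=\int_P hu\,dt$ has norm at most $N^{-k}\|h\|_{L^{q'}(P)}$ on the subspace

$$V:=\{u\in Y:\ u(t_1)=\dots=u(t_n)=0\}.$$

Let $R\in Y^*$ be a Hahn–Banach extension of $\lambda|_V$ with the same norm. Since $\lambda-R$ vanishes on $V$, its value at $u$ is a linear function of $(u(t_1),\dots,u(t_n))$. Thus there are $c_j\in\mathbb R$ with

$$R(u)=\int_P h(t)u(t)\,dt-\sum_{j=1}^n c_ju(t_j),\qquad u\in Y. \tag{7}$$

For $g:=\sum_j c_j\phi(\cdot,t_j)\in X_n$, this says that $(f-g)(x)=R(\phi(x,\cdot))$. A bounded linear functional commutes with integration against test functions, and hence with weak derivatives. Therefore, for $|\alpha|\le m$ and almost all $x$,

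$$|\partial^\alpha(f-g)(x)|=|R(\partial_x^\alpha\phi(x,\cdot))|\le N^{-k}\,\|h\|_{L^{q'}(P)}\,\|\partial_x^\alpha\phi(x,\cdot)\|_Y .$$

Taking $L^r(\Omega)$-norms yields (6), with $C=(2M)^k$ for the unit cube. If $n<M^p$, the last step with $R=\lambda$ and $g=0$ gives (6) with the same constant. ∎

This completes the proof of the main result. The rest of the paper consists of comments and consequences.

*Remark 2.1.* The same proof covers the following variants, among them those of [4, Remark 2.1].

- Any $\frac1{MN}$-dense knots may be used. For given $h$ and $Y$, the coefficients do not depend on $\phi$, $\Omega$, $m$, or $r$.
- The set $P$ need not be a rectangle if $h$ is supported in a rectangle contained in $P$.
- If $Y=C^k(P)$, then $h\,dt$ may be replaced by a finite signed measure and $\|h\|_{L^1(P)}$ by its total variation.
- The distance to $X_n$ is continuous. Hence (6) gives the rate (3) for every $W^{m,r}(\Omega)$-limit of functions (2) whose densities are bounded in $L^{q'}(P)$.
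- If $f(x)=\sum_{|\beta|\le\kappa}\int_P h_\beta(t)\,\partial_t^\beta\phi(x,t)\,dt$ with $\kappa<k$ and $h_\beta\in L^{q'}(P)$, we take $\lambda(u):=\sum_\beta\int_P h_\beta D^\beta u\,dt$. Then (4) for $l\le\kappa$ gives the rate $n^{-(k-\kappa)/p}$.

*Remark 2.2.* No result on polynomial approximation is concealed in (C). For $Y=H^k(P)$, it follows in a few lines from the embedding $H^k(P)\subset C(P)$, which is already needed to give a meaning to $\phi(\cdot,t_j)$.

Indeed, by partial integration and Bessel's inequality, the coefficients $w_\nu$ of $w\in H^1(P)$ in the orthonormal cosine basis satisfy $\pi^2\sum_\nu|\nu|^2w_\nu^2\le|w|_1^2$. Bounded subsets of $H^1(P)$ are therefore precompact in $L^2(P)$, and those of $H^k(P)$ are precompact in $H^{k-1}(P)$. Moreover, the embedding, rescaled to cubes of side $\frac1N$, gives

$$\|u\|_{C(P)}\le c\,\big(N^{p/2}\|u\|_{k-1}+N^{p/2-k}|u|_k\big),\qquad N\in\mathbb N .$$

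Since $k>p/2$, a sequence that is bounded in $H^k(P)$ and Cauchy in $H^{k-1}(P)$ is uniformly Cauchy.

We note that compactness and the Hahn–Banach theorem both occur already in the textbook proof of the finite-element estimate (see [5, Theorem 3.1.1]). The price for omitting the rest of that proof is that $M$ is not explicit and that the $c_j$ are not given by a local formula. Neither is asserted in [4, Theorem 2.2]. By (7), one may take any coefficients that minimize $\|\lambda-\sum_jc_j\delta_{t_j}\|_{Y^*}$, where $\delta_t$ denotes evaluation at $t$. For $Y=H^k(P)$ this is an orthogonal projection.

For completeness, we turn to the Hilbert space bound [4, Theorem 2.1]. It is part (a) of the next theorem, stated in [4] for $h\in L^\infty(P)$. The rates below are not new (cf. Makovoz [9] and Siegel and Xu [14]). The proof is Maurey's sampling argument [13], applied to a remainder as in [14].

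**THEOREM 2.2.** *Let $f$ be given by* (2) *with $h\in L^1(P)$, and assume one of the following:*

(a) *$P\subset\mathbb R^p$ is any compact set and $t\mapsto\phi(\cdot,t)\in H^m(\Omega)$ is Hölder continuous with exponent $\rho\in(0,1]$;*

(b) *$P$ is a bounded rectangle, $\phi\in W^{m,2}(\Omega,C^k(P))$, and $\rho:=k$.*

*Then*

$$\inf_{g\in X_n}\|f-g\|_{H^m(\Omega)}=\mathcal O(n^{-\frac12-\frac\rho p}).$$

*Proof.* There are knots $t_1,\dots,t_n$ such that every $\phi(\cdot,t)$, $t\in P$, lies within $\varepsilon_n=\mathcal O(n^{-\rho/p})$ of $S:=\operatorname{span}\{\phi(\cdot,t_j):1\le j\le n\}$. In case (a), take an $\mathcal O(n^{-1/p})$-net of $P$. In case (b), apply Remark 2.1 to the measures $\delta_t$, with the same knots for all $t$.

Let $\Pi$ be the orthogonal projection of $H^m(\Omega)$ onto $S^\perp$. We may assume that $\|h\|_{L^1(P)}=1$. Draw $s_1,\dots,s_n$ independently with density $|h|$, and put

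$$Z_i:=\operatorname{sgn}h(s_i)\,\phi(\cdot,s_i),\qquad g:=\frac1n\sum_{i=1}^nZ_i .$$

The $Z_i$ are independent with mean $f$, so that

$$E\,\|\Pi(f-g)\|_{H^m(\Omega)}^2\le\frac1n\,E\,\|\Pi Z_1\|_{H^m(\Omega)}^2\le\frac{\varepsilon_n^2}{n}.$$

For some realization, the distance from $f$ to $g+S\subset X_{2n}$ is therefore at most $\varepsilon_nn^{-1/2}$. Since $X_{2n}\subset X_{2n+1}$, the assertion follows. ∎

## 3. APPLICATIONS TO PERCEPTRONS

Let $\Omega$ be bounded, let $P\subset\mathbb R^{d+1}$ be a bounded rectangle with points $t=(a,b)$, and let $\phi(x,t)=\sigma(a^Tx+b)$. If $\sigma\in C^m(\mathbb R)$, then

$$\partial_x^\alpha\phi(x,t)=a^\alpha\,\sigma^{(|\alpha|)}(a^Tx+b),\qquad|\alpha|\le m. \tag{8}$$

We assume that $f$ satisfies (2) with $h\in L^1(P)$.

**EXAMPLE 3.1.** If $\sigma\in C^{m+k}(\mathbb R)$, then (8) shows that $\phi\in W^{m,r}(\Omega,C^k(P))$, and Theorem 2.1 gives the rate $n^{-k/(d+1)}$ in $W^{m,r}(\Omega)$ for every $1\le r\le\infty$. For $r=2$, Theorem 2.2 gives $n^{-1/2-k/(d+1)}$.

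**EXAMPLE 3.2.** Let $\sigma\in C^l(\mathbb R)$ have a Lipschitz continuous $l$th derivative, as do the piecewise polynomial sigmoids of degree $2l+1$ in [4, Section 3]. Let $m\le l$ and $k:=l+1-m$.

On bounded intervals, the mollifications $\sigma_\varepsilon$ are bounded in $C^{l+1}$ and converge to $\sigma$ in $C^m$. By (8), the corresponding functions $\phi_\varepsilon$ are bounded in $W^{m,r}(\Omega,C^k(P))$, and $\phi_\varepsilon(\cdot,t)\to\phi(\cdot,t)$ in $W^{m,r}(\Omega)$ uniformly in $t$. The knots and coefficients in (7) are the same for all $\varepsilon$. Letting $\varepsilon\to0$, we obtain

$$\inf_{g\in X_n}\|f-g\|_{W^{m,r}(\Omega)}=\mathcal O\big(n^{-\frac{l+1-m}{d+1}}\big).$$

In [4, Example 3.2], this rate is stated under the further conditions $h\in L^2(P)$ and $l+1-m>\frac{d+1}2$.
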